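\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{The Price of L-Stability in\\ Location-Restricted Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Location-Restricted Stable Matching, all students of a project must come from one location. Castro showed that every feasible instance has an l-stable matching, in which no blocking pair lies inside a location. We study how much instability this leaves between locations, when all projects have the same fixed capacity $c$ and populations are multiples of $c$. For every $c\geq3$ and $\epsilon>0$, we construct instances with two equal locations in which some feasible matching has exactly one blocking pair, yet every l-stable matching is blocked by at least a $1/4-\epsilon$ fraction of all student--project pairs. The constant is optimal for two locations: distributing the projects at random achieves $1/4+o(1)$ with high probability. Getting below $1/4-\epsilon$ is NP-hard even if some l-stable matching has at most $n^\epsilon$ blocking pairs, where $n$ is the number of agents. For $c=2$, both lower bounds hold with $1/8$ in place of $1/4$. Thus, for every $c\geq2$, minimizing blocking pairs among l-stable matchings is NP-hard to approximate within $n^{2-\epsilon}$, where the previous bound was $n^{1-\epsilon}$.
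\end{abstract}

\begin{IEEEkeywords}
stable matching, location restrictions, blocking pairs, hardness of approximation, parameterized complexity
\end{IEEEkeywords}

\section{Introduction}

Gale and Shapley \cite{gs} showed that students can always be assigned to colleges without leaving a \textit{blocking pair}, a student and a college who would both gain by being matched together. Side constraints often destroy this guarantee, and it is then natural to ask for as few blocking pairs as possible. With $n$ agents, the minimum is NP-hard to approximate within $n^{1-\epsilon}$ when the matching must have maximum size \cite{bmm}, meet lower quotas \cite{him}, or avoid forbidden pairs \cite{cm}. Problems of this kind also tend to be hard when parameterized by the number of blocking pairs \cite{gupta,crs}.

Castro \cite{castro} introduced a constraint that arises in project courses: each student belongs to a lab, or \textit{location}, and no project may mix locations. This is \textit{Location-Restricted Stable Matching} (LRSM). Castro proved $n^{1-\epsilon}$-inapproximability even for \textit{divisible} instances, where every project has the same capacity $c$ and every population is a multiple of $c$. The remedy proposed there is \textit{l-stability}, which forbids a blocking pair only if the project is staffed from the student's own location. An l-stable matching is easy to find: distribute the projects among the locations in any feasible way, then run the Gale--Shapley algorithm in each location.

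This algorithm is free to choose the distribution of projects and the stable matching in each location. One would hope that good choices also keep the blocking pairs between locations few, at least when the instance has a nearly stable matching. We show that they cannot, and for two locations and any fixed $c\geq3$ we find the exact limit.

First, with two locations, a random distribution of projects leaves at most a $1/4+o(1)$ fraction of all pairs blocking, with high probability (Theorem~\ref{thm:upper}). Second, there are instances with two equal locations where one blocking pair suffices for a feasible matching, but every l-stable matching is blocked by at least a $1/4-\epsilon$ fraction of all pairs (Theorem~\ref{thm:example}). In the pairs we count, the project prefers the student to its \emph{entire} team. Any $c$ such students could therefore take over the project without mixing locations. Third, it is NP-hard to distinguish instances this bad from instances that have an l-stable matching with at most $n^\epsilon$ blocking pairs (Theorem~\ref{thm:hard}). For $c=2$ we prove the two lower bounds with $1/8$ in place of $1/4$.

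In the hard instances of \cite{castro}, each location receives one project, so every feasible matching is l-stable. The $n^{1-\epsilon}$ bound therefore applies to minimization over l-stable matchings, and we know of no stronger one. Our results raise it to $n^{2-\epsilon}$. Unless FPT${}={}$W[1], the trivial ratio $n^2$ can be improved by any constant factor but by no computable factor that grows to infinity (Corollary~\ref{cor}).

\begin{remark}
Our lower bounds concern l-stable matchings and do not assume master lists. They do not address whether the bound of \cite{castro} is tight for minimization over all feasible matchings.
\end{remark}

A relative of l-stability is the within-type envy-freeness of \'Agoston, Bir\'o, and Sz\'ant\'o \cite{abs}. Ortega \cite{ortega} compares separately stable communities with their merger, but there both sides of each community are fixed, whereas our examples must withstand every distribution of the projects. The idea behind them comes from Ashlagi, Kanoria, and Leshno \cite{akl}, who showed that one extra agent tilts a random market sharply toward its short side. We build an explicit market with a similar sensitivity, and use parity to keep it out of balance.

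\section{Preliminaries}

\subsection{Basic Definitions}

A divisible instance has a set $P$ of projects of capacity $c$, and a set $S$ of $c|P|$ students. The students are partitioned into locations $S_1,\dots,S_L$ whose sizes are multiples of $c$. Every agent strictly ranks all agents on the other side, and $n=|S|+|P|$.

A \textit{feasible matching} $M$ gives each student $s$ one project $M(s)$, and each project $p$ a \textit{team} $M(p)$ of $c$ students from one location. We say $p$ is \textit{in} that location. A pair $(s,p)$ is \textit{blocking} if $s$ prefers $p$ to $M(s)$ and $p$ prefers $s$ to some member of $M(p)$. A blocking pair is \textit{strong} if $p$ prefers $s$ to every member of $M(p)$. A pair $(s,p)$ is \textit{local} if $p$ is in the location of $s$. A feasible matching is \textit{l-stable} if it has no local blocking pair.

Let $\opt(I)$ be the least number of blocking pairs of an l-stable matching of $I$. We call the problem of finding such a matching \textit{Min-BP L-Stable}. An $r(n)$-approximation returns an l-stable matching with at most $r(n)\max\{1,\opt(I)\}$ blocking pairs.

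\subsection{Restrictions on the Hard Instances}

A divisible instance is \textit{balanced} if it has exactly two locations, $A$ and $B$, and they have equal size. All our lower bounds hold for balanced instances of any fixed capacity $c\geq2$. They are stated in terms of
\[
\gamma_c=\begin{cases}1/4 & \text{if } c\geq3,\\ 1/8 & \text{if } c=2.\end{cases}
\]

\subsection{A Starting Example}\label{sec:seed}

Our instances are grown from simpler objects. A \textit{seed} is a set $C_0$ of projects and a sequence of \textit{applicants}. Each applicant has a location, $A$ or $B$, and an ordered list of some of the projects. A \textit{split} is a partition of the projects into sets $Q_A$ and $Q_B$ of any sizes. Given a split, the applicants take turns. An applicant of location $\ell$ \textit{picks} the first project on its list that lies in $Q_\ell$ and has not been picked, if there is one. The split is a \textit{solution} if every project is picked.

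The seed in Figure~\ref{fig:seed} has no solution. Both projects would have to be in $Q_A$, but then $t_1$ picks $p_1$ and nobody picks $p_2$. Yet both projects could be filled if $t_1$ gave way. Section~\ref{sec:hard} turns this concession into one blocking pair, and the unfilled project into quadratically many.

\begin{figure}[h]
\centering
\begin{tabular}{ccl}
\hline
Applicant & Location & List\\
\hline
$t_1$ & $A$ & $p_1\;p_2$\\
$t_2$ & $A$ & $p_1$\\
\hline
\end{tabular}
\caption{A seed with no solution. Applicant $t_1$ picks first.}
\label{fig:seed}
\end{figure}

\section{Random Placement}

Let $w_i=|S_i|/|S|$. A \textit{placement} is a map $\phi:P\to\{1,\dots,L\}$ that sends $w_i|P|$ projects to each location $i$. Running the Gale--Shapley algorithm in each location turns any placement into an l-stable matching \cite{castro}.

\begin{theorem}\label{thm:upper}
In a divisible instance, choose a placement $\phi$ uniformly at random, and let $\delta=(L\ln n/|P|)^{1/3}$. With probability at least $1-n^{-2}$, every l-stable matching with placement $\phi$ has at most
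\[
\Big(\sum_{i<j}w_iw_j+8\delta\Big)|S||P|
\]
blocking pairs. For two locations and fixed $c$, this is at most $(1/4+o(1))|S||P|$.
\end{theorem}

\textit{Proof} The matching depends on $\phi$, so we cannot average directly. We instead describe it by a small sample, in the spirit of exhaustive sampling \cite{akk}. Assume $\delta<1$, as otherwise the bound is trivial. Put $m=|P|$, $W=\sum_{i<j}w_iw_j$, and $\tau=\lceil1/\delta\rceil\leq2/\delta$.

A \textit{sketch} specifies, for each location $i$, a sequence of $\tau$ pairs $(s,p_s)\in S_i\times P$. There are at most $n^{2\tau L}\leq\exp(4\delta^2m)$ sketches. Fix one. The \textit{candidate} of location $i$ for a project $p$ is the student whom $p$ likes best among the entries $(s,p_s)$ of $i$ in which $s$ prefers $p$ to $p_s$, if there are any. Write $i\prec_pj$ if $i$ has a candidate for $p$, and either $j$ has none or $p$ prefers the candidate of $i$ to that of $j$. Define
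\[
\Phi(\phi)=\sum_{p\in P}\ \sum_{i:\,i\prec_p\phi(p)}w_i .
\]
Each relation $\prec_p$ is asymmetric and $\Pr[\phi(p)=j]=w_j$, so $\mathbb{E}\Phi\leq Wm$.

Generate $\phi$ by a uniform bijection from the projects to $m$ slots, revealed one project at a time. Swapping two projects changes $\Phi$ by at most $2$, so the resulting Doob martingale has differences of absolute value at most $2$. Azuma's inequality gives $\Pr[\Phi>\mathbb{E}\Phi+a]\leq\exp(-a^2/(8m))$. Take $a=7\delta m$. By a union bound, all sketches satisfy $\Phi(\phi)\leq(W+7\delta)m$, except with probability at most $\exp(-2\delta^2m)\leq n^{-2}$.

Fix such a $\phi$ and an l-stable matching $M$ with placement $\phi$. Form a sketch by sampling $\tau$ students independently and uniformly from each location and setting $p_s=M(s)$. Call a blocking pair $(s,p)$ with $s\in S_i$ \textit{missed} if no sampled student of $S_i$ blocks with $p$. If a fraction $\beta$ of $S_i$ blocks with $p$, then the expected number of these pairs that are missed is $\beta(1-\beta)^\tau|S_i|\leq|S_i|/\tau$. So some sample misses at most $\delta|S||P|$ pairs in total. Fix it.

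Suppose a sampled student of $S_i$ blocks with $p$. Then $p$ prefers the candidate of $i$ to the worst member of $M(p)$. By l-stability, this is not true of the candidate of $\phi(p)$, if there is one. Hence $i\prec_p\phi(p)$. The blocking pairs that are not missed therefore number at most $|S|\Phi(\phi)\leq(W+7\delta)|S||P|$.
\hfill\IEEEQED

\section{Hardness of L-Stable Matching}\label{sec:hard}

\subsection{The Price of L-Stability}

\begin{theorem}\label{thm:example}
Fix $c\geq2$ and $\epsilon>0$. There are arbitrarily large balanced instances of capacity $c$ in which some feasible matching has exactly one blocking pair, while every l-stable matching has at least $(\gamma_c-\epsilon)|S||P|$ strong blocking pairs.
\end{theorem}

The single blocking pair cannot be dispensed with, since a feasible matching without blocking pairs is l-stable. For $c\geq3$, the constant $\gamma_c$ is optimal by Theorem~\ref{thm:upper}.

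We build an instance $I$ from an arbitrary seed, because the same construction will prove inapproximability. It has a small \textit{control} part that simulates the seed, and a large \textit{bulk} in which students and projects have opposed preferences. If the seed has no solution, then some location is left slightly short of bulk seats, and this drives almost all of its students far down their lists.

\textit{The extended seed.} Let $q\geq11$ be a prime and let $K=4cq^2$. Add to the seed two sets of new projects, $R_A$ and $R_B$, with
\[
|R_A|=|C_0|+2K,\qquad |R_B|=K.
\]
For each $\ell$ and each $r\in R_\ell$, append an applicant $g_r$ of location $\ell$ to the sequence. If $r\in R_B$, then $g_r$ lists only $r$. If $r\in R_A$, then $g_r$ lists $r$ followed by all of $C_0\cup R_B$ in any order. Note that $g_r$ is the only applicant of location $\ell$ who lists $r\in R_\ell$, and that it picks $r$ whenever $r\in Q_\ell$. No applicant of $B$ lists a project of $R_A$.

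Let $C=C_0\cup R_A\cup R_B$, and note that $|C|$ is even. Let $T$ be the set of all applicants, and put $\kappa=|C|+|T|$.

\textit{Projects.} Let $V=\mathbb{F}_q^d\times\mathbb{F}_q$, where $N=|V|=q^{d+1}$ is at least $\kappa$. Fix a subset $V_0\subseteq V$ of size $\kappa$. The projects of $I$ are the \textit{control projects} $C$ and the $2N$ \textit{bulk projects} $V\times\{A,B\}$. The bulk project $(u,\ell)$ has \textit{label} $u$; a matching may put it in either location. The bulk projects with labels in $V_0$ are \textit{spare}, and we name them $e_1,\dots,e_{2\kappa}$.

\textit{Students.} Location $\ell$ contains the following students. Some are given a \textit{short list}, which will begin their preference list.
\begin{itemize}
\item For each $u\in V\setminus V_0$, there are $c$ \textit{regular} students with label $u$. Their \textit{home} is the project $(u,\ell)$.
\item For each applicant $t$ of location $\ell$, there are two \textit{twins} $t^+$ and $t^-$. Their short list is the list of $t$.
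\item For each $p\in C$ listed by some applicant of location $\ell$, there are $c-2$ \textit{anchors} of $p$. Their short list is $p$ alone.
\item If $\ell=A$, there is one special student $z$.
\item There are enough \textit{idle} students, with empty short lists, to bring the number of non-regular students in $\ell$ to exactly $c(\kappa+|C|/2)$.
\end{itemize}
The last step is possible because $2|T|+(c-2)|C|+1\leq c\kappa$. Each location has $c(N+|C|/2)=c|P|/2$ students, so $I$ is balanced. Twins, anchors, and idle students are called \textit{control students}.

\textit{Preferences.} The \textit{score} of a regular student $s$ with label $(x,a)$ at a bulk project $p$ with label $(y,b)$ is
\[
\sigma(s,p)=\langle x,y-x\rangle+b-a,
\]
computed in $\mathbb{F}_q$ and read as an integer in $\{0,\dots,q-1\}$. Every regular student has score $0$ at its home. For a fixed label on either side, each score is given by exactly $N/q$ of the $N$ possible labels on the other side.

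For a control project $p$ and a location $\ell$, define an ordered block $[p]_\ell$ of students of $\ell$ as follows.
\begin{itemize}
\item If $p\notin R_\ell$, the block has the anchors of $p$ in $\ell$, followed by the twins of the applicants of $\ell$ who list $p$. The twins are in the order of their applicants, with $t^+$ before $t^-$.
\item If $p\in R_\ell$, the block has the twins of $g_p$, then all regular students of $\ell$, then the anchors of $p$ in $\ell$.
\end{itemize}
Figure~\ref{fig:prefs} gives all the preference lists. Observe that a bulk project ranks the regular students of either one location by nonincreasing score. Also, every project ranks $z$ last, so $z$ is never in a blocking pair.

\begin{figure*}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{0.70\textwidth}}
\hline
Agent & Preference list, from best to worst\\
\hline
control student of $A$ & short list; $e_1,\dots,e_{2\kappa}$; other bulk projects; the rest\\
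control student of $B$ & short list; $e_{2\kappa},\dots,e_1$; other bulk projects; the rest\\
regular student of $\ell$ & bulk projects by nondecreasing score, home first; $R_\ell$; the rest\\
$z$ & arbitrary\\
\hline
bulk project & control students, in one order shared by all bulk projects; regular students of $A$ with score at least $2$; regular students of $B$; regular students of $A$ with score at most $1$; $z$. Each of the three regular groups is sorted by nonincreasing score.\\
$p\in C\setminus R_B$ & $[p]_A$; $[p]_B$; the rest, with $z$ last\\
$p\in R_B$ & $[p]_B$; $[p]_A$; the rest, with $z$ last\\
\hline
\end{tabular}
\caption{Preference lists in $I$. Orders that are not specified are arbitrary.}
\label{fig:prefs}
\end{figure*}

\subsubsection{Preparatory Lemmas}
The first lemma produces matchings with few blocking pairs.

\begin{lemma}\label{lem:extend}
Suppose the control projects are given disjoint teams, and every member other than $z$ is a control student with that project on its short list. This assignment extends to a feasible matching in which every blocking pair consists of a control student and a project on its short list.
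\end{lemma}

\textit{Proof} Send every regular student home. If $Q_\ell$ is the set of control projects staffed from $\ell$, then $ck_\ell$ students of $\ell$ remain, where $k_\ell=\kappa+|C|/2-|Q_\ell|$. Note that $k_A+k_B=2\kappa$. Sort the remaining students of each location in the order on which all bulk projects agree. Taking $c$ students at a time, fill $e_1,e_2,\dots$ from $A$ and $e_{2\kappa},e_{2\kappa-1},\dots$ from $B$.

The result is feasible, and regular students have their first choices. If a control student prefers a project outside its short list to its own, then that project is a spare one filled earlier from the same location. It prefers its whole team to this student.
\hfill\IEEEQED

\begin{lemma}\label{lem:split}
If the original seed has no solution, then every split $(Q_A,Q_B)$ of the extended seed satisfies one of the following.
\begin{enumerate}
\item[(a)] Some project of $Q_A$ is unpicked, and $|Q_A\cap R_A|\geq K$.
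\item[(b)] Every project of $Q_A$ is picked, some project of $Q_B$ is unpicked, and $|Q_B\cap(R_A\cup R_B)|\geq K$.
\end{enumerate}
\end{lemma}

\textit{Proof} Suppose some project of $Q_A$ is unpicked. It lies in $C_0\cup R_B$, so it was available to every $g_r$ with $r\in R_A\cap Q_B$. Each of these applicants therefore picks some project of $C_0\cup R_B$. Hence $|R_A\cap Q_B|\leq|C_0|+K$, which gives (a).

Now suppose all of $Q_A$ is picked. Each project of $R_B\cap Q_A$ is picked by a different $g_r$ with $r\in R_A\cap Q_B$. Hence $|R_A\cap Q_B|+|R_B\cap Q_B|\geq|R_B|=K$. If all of $Q_B$ were picked as well, then $R_A\subseteq Q_A$, and no $g_r$ would pick in $C_0$. The original applicants would then pick all of $C_0$, giving a solution of the original seed. So (b) holds.
\hfill\IEEEQED

\begin{lemma}\label{lem:mix}
Let $X$ be a nonempty set of regular students from one location, and let $j$ be a score. At most $2cq^2N/|X|$ bulk projects $p$ satisfy $\sigma(s,p)\neq j$ for all $s\in X$.
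\end{lemma}

\textit{Proof} This is the usual mixing argument for pairwise independent hashing. At most $cq$ students of $X$ share the vector $x$ in their labels, so we can choose $k\geq|X|/(cq)$ students with distinct vectors. For $x\neq x'$, the linear map $(y,b)\mapsto(\langle x,y\rangle+b,\langle x',y\rangle+b)$ is onto $\mathbb{F}_q^2$. The scores of the chosen students at a uniformly random bulk project are thus uniform and pairwise independent. The number equal to $j$ has mean $k/q$ and variance at most $k/q$. By Chebyshev's inequality, it is zero with probability at most $q/k\leq cq^2/|X|$.
\hfill\IEEEQED

\smallskip
For the next three lemmas, let $M$ be any l-stable matching of $I$. Let $Q_\ell$ be the set of control projects that $M$ puts in location $\ell$; all picks refer to this split. Constants hidden by $O(\cdot)$ depend only on $c$ and $q$, and we assume that $N/\kappa$ is sufficiently large in terms of $c$ and $q$.

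Call a bulk project \textit{clean} if its whole team is regular. There are only $O(\kappa)$ control projects and non-regular students. So each location has at least $N-O(\kappa)>0$ clean projects, and all but $O(\kappa)$ students are matched with clean projects.

\begin{lemma}\label{lem:control}
The following hold.
\begin{enumerate}
\item[(i)] If every project of $Q_A$ is picked, then $M(z)$ is a bulk project.
\item[(ii)] Every unpicked project has a regular student on its team.
\item[(iii)] If $c\geq3$ and some project of $Q_\ell$ is unpicked, then every project of $Q_\ell\cap R_\ell$ has a regular student on its team.
\end{enumerate}
\end{lemma}

\textit{Proof} A control student is matched either on its short list or with a bulk project, since otherwise it would block with a clean project in its location. Also, if $p\in Q_\ell\setminus R_\ell$, then the anchors of $p$ in $\ell$ belong to $M(p)$. Indeed, $p$ is their first choice, and they are its favorite $c-2$ students in $\ell$.

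We claim that both twins of an applicant $t$ are matched with the project that $t$ picks, or with bulk projects if $t$ picks nothing. We use induction along the sequence of applicants. Let $t$ have location $\ell$, and consider a project that $t$ passes over on its list. Either it is in the other location, or an earlier applicant of $\ell$ picked it. In the second case it is not in $R_\ell$, since two applicants of $\ell$ list it, and so it is filled by its anchors and the earlier applicant's twins. In neither case does it hold a twin of $t$. This proves the claim if $t$ picks nothing.

Suppose $t$ picks $p$ but a twin $s$ of $t$ is not in $M(p)$. By the above, $s$ prefers $p$ to $M(s)$. A student of $\ell$ whom $p$ ranks above $s$ is an anchor of $p$, the other twin of $t$, or a twin of an earlier applicant. By induction, $M(p)$ has no student of the last kind. So at most $c-1$ members of $M(p)$ rank above $s$, and $(s,p)$ is a local blocking pair. This contradiction proves the claim.

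For (i), each project of $Q_A\setminus R_A$ is filled by its anchors and the twins of its picker. Each $r\in Q_A\cap R_A$ is the first choice of $c$ control students of $A$, namely its anchors and the twins of $g_r$. If $z$ were in $M(r)$, one of them would be left out and would block with $r$.

For (ii), the only control students on the team of an unpicked project are its anchors. At least two seats remain, and at most one of them holds $z$.

For (iii), let $s$ be a regular student on the team of an unpicked project of $Q_\ell$. That project is not in $R_\ell$, so $s$ prefers every $r\in Q_\ell\cap R_\ell$ to it. By l-stability, all members of $M(r)$ rank above $s$, so each is regular or a twin of $g_r$. As $c\geq3$, one of them is regular.
\hfill\IEEEQED

\smallskip
The \textit{level} of a regular student $s$ is $\sigma(s,M(s))$ if $M(s)$ is a bulk project, and $q$ otherwise. A location is \textit{crowded} if it has at least $K$ regular students of level $q$ (when $c\geq3$), or at least one (when $c=2$). Put $h=q-1$ if $c\geq3$, and $h=(q-1)/2$ if $c=2$.

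\begin{lemma}\label{lem:levels}
The following hold.
\begin{enumerate}
\item[(i)] In a crowded location, all but $O(\kappa)$ regular students have level at least $h-1$.
\item[(ii)] If $M(z)$ is a bulk project, then all but $O(\kappa)$ regular students of $A$ have level at most $1$.
\end{enumerate}
\end{lemma}

\textit{Proof} For a regular student $s$ and a clean project $p$ in the same location, l-stability gives the following rule.
\begin{quote}
$(*)$ If $\sigma(s,p)$ is less than the level of $s$, then every member of $M(p)$ has level at least $\sigma(s,p)$.
\end{quote}
Fix a location and a score $j$. Let $X_j$ be its set of regular students of level greater than $j$. Let $Y_j$ be its set of students in clean projects with level less than $j$. The students of $Y_j$ occupy at least $|Y_j|/c$ projects. By $(*)$, no student of $X_j$ has score $j$ at any of these projects. Lemma~\ref{lem:mix} now gives
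\begin{equation}\label{eq:product}
|X_j|\,|Y_j|\leq2c^2q^2N.
\end{equation}

For (i), let $X$ be the set of regular students of level $q$ in the crowded location. We count the bulk projects at which every student of $X$ has score less than $h$. If $c\geq3$, there are at most $2cq^2N/K=N/2$ of them, by Lemma~\ref{lem:mix} with $j=q-1$. If $c=2$, there are at most $2Nh/q=N-N/q$, by considering one student of $X$. In either case, the location has at least $N/q-O(\kappa)\geq N/(2q)$ clean projects at which some student of $X$ has score at least $h$. By $(*)$, their members have level at least $h$. So $|X_{h-1}|\geq N/(2q)$, and \eqref{eq:product} gives $|Y_{h-1}|=O(1)$. Only $O(\kappa)$ students lie outside clean projects, so (i) follows.

For (ii), every regular student of $A$ with score $0$ at $M(z)$ has level $0$, since otherwise it would block with $M(z)$. There are at least $cN/q-c\kappa$ such students, and all but $O(\kappa)$ of them are in clean projects. So $|Y_1|\geq N/(2q)$ in location $A$, and \eqref{eq:product} gives $|X_1|=O(1)$.
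\hfill\IEEEQED

\subsubsection{The Gap}

\begin{lemma}\label{lem:no}
For all $c\geq2$ and $\epsilon>0$, there are a prime $q$ and a constant $\Lambda$ with the following property. If the seed has no solution and $N\geq\Lambda\kappa$, then every l-stable matching of $I$ has at least $(\gamma_c-\epsilon)|S||P|$ strong blocking pairs.
\end{lemma}

\textit{Proof} In each case of Lemma~\ref{lem:split}, we find a crowded location $\ell$ and a set $D$ of at least $N-O(\kappa)$ projects in the other location.

In case (a), location $A$ is crowded by Lemma~\ref{lem:control}(ii) and (iii). Take $\ell=A$, and let $D$ be the set of clean projects in $B$.

In case (b), location $B$ is crowded by Lemma~\ref{lem:control}(ii) and (iii), because all projects of $Q_B\cap R_A$ are unpicked. Take $\ell=B$, and let $D$ be the set of clean projects in $A$ whose members all have level at most $1$. Lemmas~\ref{lem:control}(i) and~\ref{lem:levels}(ii) give $|D|\geq N-O(\kappa)$.

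Let $p\in D$, and let $s$ be a regular student of $\ell$ with level at least $h-1$ and $2\leq\sigma(s,p)\leq h-2$. Then $s$ prefers $p$ to $M(s)$. In both cases, $s$ lies in an earlier group of $p$'s list than every member of $M(p)$; see Figure~\ref{fig:prefs}. So $(s,p)$ is a strong blocking pair. By Lemma~\ref{lem:levels}(i), each $p\in D$ has at least $c(h-3)N/q-O(\kappa)$ such students.

Since $|S||P|=c(2N+|C|)^2$, the strong blocking pairs form a fraction at least
\[
\frac{h-3}{4q}-O(\kappa/N)
\]
of all pairs. The first term tends to $\gamma_c$ as $q$ grows. Choose $q$ so that it exceeds $\gamma_c-\epsilon/2$, and then choose $\Lambda$ large enough.
\hfill\IEEEQED

\smallskip
\textit{Proof of Theorem~\ref{thm:example}} Use the seed of Figure~\ref{fig:seed} and any sufficiently large power $N$ of $q$. Lemma~\ref{lem:no} gives the lower bound.

For the feasible matching, give each $r\in R_\ell$ the twins of $g_r$ and its anchors in $\ell$. Give $p_1$ its anchors, $t_1^+$, and $t_2^+$. Give $p_2$ its anchors, $t_1^-$, and $z$. (These two projects have anchors only in $A$.) Extend this assignment by Lemma~\ref{lem:extend}, so that only short lists need checking.

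A project $r\in R_\ell$ holds all students of $\ell$ who have it on their short lists, and prefers them to all students of the other location. So it is in no blocking pair. Among the students with $p_1$ or $p_2$ on their short lists, only $t_1^-$ and $t_2^-$ lack their first choice. For both, $p_1$ is the only short-listed project they prefer to their own. The worst member of $M(p_1)$ is $t_2^+$, whom $p_1$ ranks below $t_1^-$ and above $t_2^-$. So $(t_1^-,p_1)$ is the only blocking pair.
\hfill\IEEEQED

\subsection{Inapproximability of Min-BP L-Stable}

\begin{theorem}\label{thm:hard}
Fix $c\geq2$ and $0<\epsilon<1/8$. Consider the task of distinguishing, among balanced instances of capacity $c$, those with $\opt(I)\leq\psi(n)$ from those with $\opt(I)\geq(\gamma_c-\epsilon)|S||P|$.
\begin{enumerate}
\item[(i)] For $\psi(n)=n^\epsilon$, the task is NP-hard.
\item[(ii)] For any computable, nondecreasing, unbounded function $\psi:\mathbb{N}\to\mathbb{N}$, the task has no polynomial-time algorithm unless FPT${}={}$W[1].
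\end{enumerate}
\end{theorem}

We reduce from \textsc{Clique}, which asks whether a simple graph $G$ has $k\geq2$ pairwise adjacent vertices. It is NP-complete \cite{karp}, and W[1]-complete with parameter $k$ \cite{df}.

Number the vertices of $G$. Introduce variables $v_1,\dots,v_k$ ranging over vertices, and variables $v_{ij}$ for $i<j$ ranging over ordered pairs of adjacent vertices. Then $G$ has a $k$-clique if and only if we can make $v_{ij}=(v_i,v_j)$ for all $i<j$. Write each of these $k(k-1)$ coordinate equalities as two inequalities. We obtain $2k(k-1)$ \textit{constraints}. Each says that a number determined by its \textit{left} variable is at most a number determined by its \textit{right} variable.

The seed has a project $p_v$ for each variable $v$. It also has a project $p_{\chi,v,a}$ for each constraint $\chi$, each of its two variables $v$, and each value $a$ of $v$. We call this a left or right project of $\chi$, according to the side of $v$. Its \textit{height} is the number on that side of $\chi$ when $v=a$. The applicants come in three groups, in this order.
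\begin{enumerate}
\item For each variable $v$ and value $a$, an applicant $t_{v,a}$ of $A$ lists the projects $p_{\chi,v,a}$ for all constraints $\chi$ on $v$, and then $p_v$.
\item For each project $p_{\chi,v,a}$, an applicant of $A$ lists that project alone.
\item For each constraint $\chi$, there are two applicants of $B$, first $t_\chi$ and then $t'_\chi$. Applicant $t_\chi$ lists all projects of $\chi$ by nonincreasing height, with right projects before left ones of equal height. Applicant $t'_\chi$ lists the left projects of $\chi$.
\end{enumerate}
Thus $t_\chi$ lists a right project before a left one exactly when their two values satisfy $\chi$. Let $I$ be the instance built from this seed, with $q$ and $\Lambda$ as in Lemma~\ref{lem:no} and $N\geq\Lambda\kappa$.

\subsubsection{Gap for Inapproximability}

\begin{lemma}\label{lem:yesclique}
If $G$ has a $k$-clique, then $\opt(I)\leq4(c+2)k^2$.
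\end{lemma}

\textit{Proof} Let $(a_v)$ be values satisfying all constraints, and let $Z$ be the set of the $4k(k-1)$ projects $p_{\chi,v,a_v}$. Split the extended seed by $Q_B=Z\cup R_B$ and $Q_A=C\setminus Q_B$. For each $\chi$, applicant $t_\chi$ picks its right project in $Z$, and $t'_\chi$ picks the left one. Each $p_v$ is picked no later than the turn of $t_{v,a_v}$. Every other project of $C_0$ is picked no later than the turn of its applicant in the second group. Each $g_r$ picks $r$. So every project is picked.

Give each $p\in Q_\ell$ its anchors in $\ell$ and the twins of its picker, and extend by Lemma~\ref{lem:extend}. Let $(s,p)$ be a blocking pair. Then $p$ is on the short list of $s$; say $p\in Q_\ell$.

Suppose $s$ is in location $\ell$. Then $s$ is a twin of an applicant who passed over $p$, so an earlier applicant picked $p$. Since two applicants of $\ell$ list $p$, we have $p\notin R_\ell$. But then $p$ prefers its whole team to $s$, a contradiction. Hence the matching is l-stable.

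So $s$ is in the other location $\ell'$. We have $s\in[p]_{\ell'}$ and $M(p)\subseteq[p]_\ell$, so $p$ must rank $[p]_{\ell'}$ before $[p]_\ell$. This happens only for $p\in Z$. Twins of the applicants $g_r$ have their first choices. Thus $s$ is one of the $c-2$ anchors of $p$ in $A$, or one of the four twins of the two original applicants of $A$ who list $p$. There are at most $(c+2)|Z|$ such pairs.
\hfill\IEEEQED

\begin{lemma}\label{lem:noclique}
If $G$ has no $k$-clique, then $\opt(I)\geq(\gamma_c-\epsilon)|S||P|$.
\end{lemma}

\textit{Proof} By Lemma~\ref{lem:no}, it suffices to turn a solution of the seed into a clique. In a solution, each $p_v$ is picked by some applicant $t_{v,a_v}$. That applicant passed over all the projects $p_{\chi,v,a_v}$, and no earlier applicant lists them, so they lie in $Q_B$. For each constraint $\chi$, this gives a left and a right project in $Q_B$. Only $t_\chi$ can pick the right one, and the left one is still available at its turn. So $t_\chi$ lists the right one first, and the values $(a_v)$ satisfy $\chi$. They therefore describe a $k$-clique.
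\hfill\IEEEQED

\smallskip
\textit{Proof of Theorem~\ref{thm:hard}} Let $N$ be the least power of $q$ with $N\geq\Lambda\kappa$ and $\psi(N)\geq4(c+2)k^2$. Since $n\geq N$, Lemmas~\ref{lem:yesclique} and~\ref{lem:noclique} give the required gap. We may assume that $G$ has at least $k$ vertices, so $\kappa$ is polynomial in the size of $G$. For $\psi(n)=n^\epsilon$, the reduction takes polynomial time, which proves (i). In general it takes time $f(k)|G|^{O(1)}$ for a computable $f$, which proves (ii).
\hfill\IEEEQED

\subsection{Finding L-Stable Matchings with Few Blocking Pairs}

The function $\psi$ in Theorem~\ref{thm:hard} cannot be replaced by a constant.

\begin{theorem}\label{thm:xp}
Given a divisible instance and an integer $k\geq0$, in time $n^{2k+O(1)}$ we can find an l-stable matching with at most $k$ blocking pairs or report that none exists.
\end{theorem}

\textit{Proof} We combine two known techniques: guessing the blocking pairs \cite{bmm}, and truncating preference lists to avoid forbidden assignments \cite{dias}. Try every set $F\subseteq S\times P$ with $|F|\leq k$. Call a feasible matching \textit{valid} if all its blocking pairs are in $F$ and no pair of $F$ is local. A valid matching is l-stable, and an l-stable matching is valid when $F$ is its own set of blocking pairs. A set of students is \textit{permitted} for $p$ if it consists of exactly $c$ students from one location, and that location has no student $s$ with $(s,p)\in F$. Algorithm~\ref{alg} looks for a valid matching.

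\begin{algorithm}
\caption{Valid Matching for a Given Set $F$}
\label{alg}
\begin{algorithmic}[1]
\STATE For each project $p$, let $U_p=\{s:(s,p)\notin F\}$.
\STATE Each student $s$ points to its favorite project $p$ with $s\in U_p$. If some student has no such project, report failure.
\STATE If at least $c$ students point to some $p$, and the set of all students pointing to $p$ is not permitted, delete from $U_p$ the member that $p$ likes least and return to Step 2.
\STATE Match every student with the project it points to.
\end{algorithmic}
\end{algorithm}

We claim that every valid $M$ satisfies $M(p)\subseteq U_p$ for all $p$ throughout. This holds initially. Suppose Step 3 is about to violate it by deleting $s^*\in M(p)$. A student $s\notin M(p)$ pointing to $p$ would prefer $p$ to $M(s)$, and $p$ would prefer $s$ to $s^*$. This would be a blocking pair outside $F$. So the students pointing to $p$ are exactly $M(p)$, which is permitted, a contradiction. Failure is therefore reported only if no valid matching exists.

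There are at most $|S||P|$ deletions. If Step 4 is reached, no project is pointed to by more than $c$ students, so each receives exactly $c$ and its team is permitted. If $s$ prefers $p$ to its own project and $(s,p)\notin F$, then $s$ was deleted from $U_p$, and $p$ prefers its whole team to $s$. So the output is valid.
\hfill\IEEEQED

\begin{corollary}\label{cor}
On divisible instances, Min-BP L-Stable has a polynomial-time $\lceil n^2/k\rceil$-approximation for every fixed integer $k\geq1$. On balanced instances of any fixed capacity $c\geq2$, it has no polynomial-time $n^{2-\epsilon}$-approximation for any $\epsilon>0$ unless P${}={}$NP. On the same instances, it has no polynomial-time $n^2/\psi(n)$-approximation for any computable, nondecreasing, unbounded $\psi$ unless FPT${}={}$W[1].
\end{corollary}

\textit{Proof} If $\opt(I)\leq k$, Theorem~\ref{thm:xp} finds an optimum. Otherwise, any l-stable matching has at most $n^2\leq(n^2/k)\opt(I)$ blocking pairs. For the lower bounds, note that $|S||P|=cn^2/(c+1)^2$. The stated approximations would return $o(n^2)$ blocking pairs whenever $\opt(I)\leq n^{\epsilon/2}$ or $\opt(I)\leq\lfloor\sqrt{\psi(n)}\rfloor$, respectively. They would thus solve the tasks in Theorem~\ref{thm:hard}.
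\hfill\IEEEQED

\section{Concluding Remarks}

For divisible instances with two locations and fixed capacity at least three, the algorithm of \cite{castro} with a random placement attains the best possible worst-case fraction of blocking pairs among l-stable matchings. No amount of computation lowers that fraction. Unless P${}={}$NP, no polynomial-time algorithm lowers it even on instances that have an l-stable matching with at most $n^\epsilon$ blocking pairs. Theorem~\ref{thm:example} also shows that tolerating one local blocking pair can remove all the others, which is a reason not to impose l-stability as a hard requirement.

For balanced instances of capacity two, we place the worst-case fraction only between $1/8$ and $1/4$. Our construction uses two seats of each control project for the parity argument in Lemma~\ref{lem:control}(ii), and a third to draw many regular students out of the bulk in Lemma~\ref{lem:control}(iii). We do not know whether the third seat is necessary.

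For fixed capacity and any fixed number $L\geq3$ of locations, Theorem~\ref{thm:upper} bounds the fraction by $\frac12(1-1/L)+o(1)$, and the exact value is open. It is also open whether the quadratic gap of Theorem~\ref{thm:example} persists when all projects share a master list.

\end{document}
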